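# Fast Evaluation of Piecewise Analytic Blurs with Rough Depth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defocus and parallax blur an image with a point spread function (PSF) that is dilated at each pixel according to the depth of the scene. The PSF has sharp edges and the depth has jumps, so the kernel is smooth in neither variable.

We consider band-limited planar images with $N$ pixels. The PSF is fixed, and is either uniform on a domain bounded by regular analytic arcs or an analytic density on such arcs. We give an algorithm that applies the operator, or its adjoint, with error $\epsilon$ in
$$N\,\min\big(1+V,\;N^{1/6}\big)\,\mathrm{polylog}(N/\epsilon)$$
operations, setup included. Here $V$ is the total variation of the map of dilations. The cost is quasi-linear for every map of bounded variation, and at most $N^{7/6}$, up to logarithms, for an arbitrary map.

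For every non-polygonal PSF in this class, we prove a matching lower bound, up to $N^{o(1)}$, in a restricted model. It consists of numerically stable linear algorithms whose intermediate quantities come from a dictionary of polynomial size chosen independently of the depth.

## 1 Introduction

Iterative deblurring spends most of its time multiplying by a blurring matrix and its adjoint. The FFT does this quickly when the blur is shift-invariant. Escande and Weiss [10] showed that wavelets do it when the PSF is smooth and varies smoothly. They pointed out that discontinuities of depth violate this hypothesis, and asked about the piecewise regular blurs of computer vision.

Such blurs raise two difficulties. The PSF of a defocused lens jumps at the edge of the aperture, and that of a moving camera is concentrated on a curve. Moreover, the size of the PSF is read from a depth map, which is itself an image, with contours, thin structures and isolated outliers. The usual model for such data is bounded variation.

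We show that bounded variation is enough for a quasi-linear algorithm, and we study how the cost grows beyond it. Throughout, the image has $N=n^2$ pixels and a PSF may be of order $n$ pixels wide.

### Existing approaches

**Wavelets and weighted convolutions.** The wavelet method of [10], which builds on [3], requires derivatives of the kernel in both variables. Windowed convolutions [14] and product-convolution expansions [11] accept a singular PSF, provided that it varies slowly or spans a space of low dimension. The dilates of a disc span a space of dimension of order $n$.

**Layers and running sums.** One can compute a convolution for each radius and select one value per pixel. One can also sum along the boundary of each PSF, as in [20]. Both methods accept any depth map and cost about $N^{3/2}$ at full resolution. Rectangular apertures cost $O(N)$ with summed-area tables [9]. Exact sums over digital discs, a discretization different from ours, cost about $N^{15/11}$ by range searching [1].

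**Oscillatory integrals.** Averaging over circles of variable radius is a Fourier integral operator. Candès, Demanet and Ying [6] apply such operators in about $N^{5/4}$ operations by cutting the frequency plane into wedges. They assume a smooth phase, but for circles their splitting uses no regularity of the radius. We therefore regard $N^{5/4}$ as the best previous bound for arbitrary depth maps.

**Butterfly algorithms.** The cost drops to $O(N\log N)$ for smooth phases [7]. The sparse Fourier transform [22] similarly treats discs when the graph of the radius meets $O((n/s)^2)$ cubes of side $s$, for each $s$. Bounded variation does not imply this condition. Giving random radii to $n$ scattered pixels adds only $O(1)$ to the variation, yet the graph then meets about $n$ cubes of side $n^{2/3}$.

**Multilevel integration.** Building long curve integrals from short ones sampled on anisotropic grids is the principle of fast line integration [4] and fast backprojection [19]. Our algorithm belongs to this family. It also borrows the parabolic boxes of wave analysis [16, 21] and the wrapped FFT of [5].

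### 1.1 Contributions of the paper

The first contribution is an algorithm for the piecewise analytic PSFs of Definition 1, acting on band-limited images. Its cost is $N\min(1+V,N^{1/6})$ up to logarithms (Theorem 3). To our knowledge, neither the quasi-linear bound for bounded variation nor the exponent $7/6$ was known, even for a disc. The main ingredient is a covering estimate for the graph of a function of bounded variation by boxes of size $1\times T\times T^2$ (Lemma 2).

The second contribution is a lower bound of the same order for stable linear programs based on a fixed dictionary (Theorem 4). These programs may have any depth and may use cancellations. A variant of our algorithm is one of them, so the exponent is exact in this model. No unconditional lower bound is claimed.

### 1.2 Outline of the paper

Section 2 fixes the notation and Section 3 describes the operators. Section 4 presents the algorithm and its complexity. Section 5 is devoted to the lower bound. The proofs are in the appendices.

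## 2 Notation

Let $n$ be a power of two, $N=n^2$, $\Omega=\{0,\dots,n-1\}^2$ and $\Xi=\frac{2\pi}{n}\{-n/2,\dots,n/2-1\}^2$. Lengths are measured in pixels. An image $u\in\mathbb C^\Omega$ is identified with its trigonometric interpolant
$$u(y)=\frac1n\sum_{\xi\in\Xi}\hat u(\xi)e^{i\xi\cdot y},\qquad y\in\mathbb R^2 .$$
Thus $\|\hat u\|_2=\|u\|_2$ and $|u(y)|\le \frac1n\|\hat u\|_1\le\|u\|_2$. The spectral norm is denoted by $\|\cdot\|_{2\to2}$.

For $r:\Omega\to[0,n]$ we set
$$V(r)=\frac1N\sum_{x\sim x'}|r(x)-r(x')|,\qquad \Gamma=\{(x,r(x)):x\in\Omega\},$$
where the sum runs over horizontally or vertically adjacent pixels. This is the anisotropic total variation of $r$ once the image has been rescaled to the unit square. It stays bounded when a fixed function of bounded variation is averaged on finer and finer pixels.

The letters $c,C$ denote positive constants that depend only on the PSF. The notation $\widetilde O$ hides such a constant and an absolute power of $\log(N/\epsilon)$. Arithmetic operations, comparisons, integer parts, and evaluations of elementary functions and of the functions describing the PSF have unit cost.

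## 3 Depth-dependent blurring operators

An *arc* is an injective map $\gamma:[0,1]\to\mathbb R^2$ that is analytic near $[0,1]$ and satisfies $\gamma'\ne0$. The arcs of a given PSF are assumed to meet in finitely many points.

**Definition 1.** A measure $h$ on $\mathbb R^2$ is a *piecewise analytic PSF* if it is of one of two kinds.

1. An *aperture* is the uniform probability measure on a bounded Lipschitz domain $A$ whose boundary is a finite union of arcs.
2. A *trajectory* is a finite sum of measures $f\mapsto\int_0^1f(\gamma(t))w(t)\,dt$, where $\gamma$ is an arc and $w>0$ is analytic near $[0,1]$.

It is *polygonal* if all its arcs are segments, and *curved* otherwise. For a *depth map* $r:\Omega\to[0,n]$, the blurring operator is
$$\mathbf H_ru(x)=\int u\big(x+r(x)y\big)\,dh(y),\qquad x\in\Omega. \tag{1}$$

The definition has the following physical interpretations.

- **Defocus.** The domain $A$ is the diaphragm, and $r(x)$ is the radius of the circle of confusion.
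- **Parallax.** When a camera translates parallel to its sensor, each point traces a copy of its path, scaled by the inverse depth. See, e.g., [18].
- **Scattering and gathering.** Formula (1) attaches the PSF to the output pixel. Its adjoint attaches the PSF to the source. Both conventions are in use [8], and our algorithm covers both.

**Remark 1.** The model ignores partial occlusion near depth edges. The quantity $V(r)$ is the variation of the blur radius, which we call the depth map for brevity.

## 4 Multiscale representation of the blurring operator

Fix $0<\epsilon\le1/2$. Let $L=\lceil C_0\log(N/\epsilon)\rceil$ with $C_0$ large, and let $M$ be the power of two in $[L^2,2L^2)$.

### 4.1 Reduction to integrals along an arc

Let $\bar u$ be the mean of $u$. Define a vector field $U$ by $\hat U(\xi)=-i\xi\,\hat u(\xi)/|\xi|^2$ and $\hat U(0)=0$. For an aperture with outer normal $\nu$, the divergence theorem gives
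$$\int u(x+ry)\,dh(y)=\bar u+\frac1{r|A|}\int_{\partial A}U(x+ry)\cdot\nu(y)\,ds(y). \tag{2}$$
We have $\|U\|_2\le n\|u\|_2$ and $|\nabla u|\le C\|u\|_2$. Replacing $r$ by $\max(r,c\epsilon/n)$ therefore changes $\mathbf H_r$ by at most $\epsilon/2$, and it does not increase $V(r)$.

For both kinds of PSF, it is thus enough to solve the following problem. Given $\|u\|_2\le1$, an arc $\gamma$ and an analytic weight $w$ of any sign, evaluate
$$F(x,r)=\int_0^1u(x+r\gamma(t))\,w(t)\,dt$$
on $\Gamma$ with error $O(2^{-L})$, by a procedure that is linear in $u$.

We treat separately the pixels with $r(x)\in[R,2R)$, for $R=2,4,\dots,n$. Those with $r(x)<2$ are assigned to $R=1$.

### 4.2 Windows and interpolation

Let $B$ be the $(M+1)$-fold convolution of $\mathbf 1_{[0,1]}$. Its integer translates sum to one, and
$$\|B^{(j)}\|_1\le2^j\quad(j\le M),\qquad B(t)=2^{-M}\sum_l\binom{M+1}{l}B(2t-l).$$
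A *window* of level $T$, where $T\ge M^2$ is a power of two, is a function $\chi_I(t)=B(Tt-i)$ with $i\in\mathbb Z$ and support in $[0,1]$. We put $t_I=i/T$. There are at most $T$ windows of level $T$.

For any level $T'>T$, iterating the two-scale relation gives
$$\chi_I=\sum_{I'\text{ of level }T'}c_{I,I'}\chi_{I'},\qquad 0\le c_{I,I'}\le1,\qquad \sum_{I'}c_{I,I'}=T'/T. \tag{3}$$
The sum has at most $(M+1)T'/T$ terms, all supported in $\operatorname{supp}\chi_I$.

Let $\Sigma_T$ be the sum of all windows of level $T$. The even and the odd two-scale coefficients each sum to one. Hence $\Sigma_{2T}-\Sigma_T$ is a combination of $O(M)$ windows near the endpoints, with coefficients in $[0,1]$. Telescoping from level $M^2$ to level $4^L$ produces $O(M^2)$ windows, called *roots*, such that
$$\Big\|1-\sum_{I\text{ root}}c_I\chi_I\Big\|_{L^1(0,1)}\le CM4^{-L},\qquad 0\le c_I\le 1. \tag{4}$$

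We always interpolate from the $2M$ nearest nodes of a uniform grid. Let $s\in[0,1]$, and let $\ell_j$ be the Lagrange polynomials of the integer nodes $-M<j\le M$. A product of all but one of the numbers $|s-j|$ is at most $M!\,(M-1)!$. The Lagrange formula and its remainder then give
$$|\ell_j(s)|\le1,\qquad \Big|e^{i\omega s}-\sum_j\ell_j(s)e^{i\omega j}\Big|\le2^{-M}\quad\text{for }|\omega|\le1. \tag{5}$$

Let $F_I$ be defined like $F$, with $\chi_Iw$ in place of $w$. Set
$$\beta=M^2\Big(\frac1T+\frac TR\Big),\qquad \Xi_I=\{\xi\in\Xi:|\xi\cdot\gamma'(t_I)|\le\beta\}.$$
Let $F_I^0$ be obtained from $F_I$ by keeping only the frequencies of $u$ that lie in the strip $\Xi_I$. If $R=1$, then $\Xi_I=\Xi$ and $F_I^0=F_I$.

**Lemma 1 (Frequency localization).** *If $r\ge R/2$, then $|F_I(x,r)-F_I^0(x,r)|\le C2^{-M}$. Moreover, for $\xi\in\Xi_I$ and complex $t$ with $|t-t_I|\le3M/T$,*
$$|\xi\cdot(\gamma(t)-\gamma(t_I))|\le CM^3\big(T^{-2}+R^{-1}\big). \tag{6}$$

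*Proof.* See Appendix A. ∎

Call a window *long* if $T^2\le R$, and *short* otherwise. Let $T_*$ be the smallest power of two greater than $\sqrt R$.

### 4.3 Short windows

In the variable $y=x+r\gamma(t_I)$,
$$F_I^0=\frac1n\sum_{\xi\in\Xi_I}\hat u(\xi)\,m_I(\xi,r)\,e^{i\xi\cdot y},\qquad m_I(\xi,r)=\int\chi_I(t)w(t)e^{ir\xi\cdot(\gamma(t)-\gamma(t_I))}dt .$$
By (5) and (6), at fixed $y$ we may interpolate in $r$ from the $O(M^4)$ multiples of $R/M^4$ in $[-5R,5R]$.

For each of these radii we tabulate the function of $y$. After exchanging the axes if necessary, $\gamma'(t_I)$ is parallel to $(1,s)$ with $|s|\le1$. Then $|\xi_1+s\xi_2|\le\beta':=\min(C\beta,2\pi)$ on $\Xi_I$. Let $a\in[1/8,n]$ be the largest power of two with $a\beta'\le1$.

The values on the periodic grid $a\mathbb Z\times\frac14\mathbb Z$ are given by one FFT of size $(n/a)\times4n$. Distinct elements of $\Xi_I$ occupy distinct input positions of this FFT, because for fixed $\xi_2$ the frequency $\xi_1$ ranges over an interval of length at most $2/a$.

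At an arbitrary $y$, we interpolate with step $a(1,s)$ from points on the columns $y_1\in a\mathbb Z$. The values at those points are interpolated from the table with step $(0,1/4)$. Estimate (5) applies to both steps. In total, one value of $F_I^0$ requires $(2M)^3$ table entries.

### 4.4 Long windows

Let $\nu_I$ be a unit normal to the arc at $t_I$. In the space of pairs $z=(x,r)$, put
$$e_1=(\nu_I,0),\qquad e_2=T(\gamma'(t_I),0),\qquad e_3=T^2(-\gamma(t_I),1).$$
Define the *plank* and the lattice of $I$ by
$$\Pi_I=\Big\{\sum_j s_je_j:|s_j|\le1\Big\},\qquad \Lambda_I=M^{-4}(\mathbb Ze_1+\mathbb Ze_2+\mathbb Ze_3).$$

The function $F_I^0$ is a superposition, of total mass at most $C$, of the exponentials $e^{i\xi\cdot(x+r\gamma(t))}$. Their frequencies along $e_1,e_2,e_3$ are at most $C$, $2M^2$ and $CM^3$, respectively. Hence (5) applies in each coordinate of $\Lambda_I$. Interpolation at $z$ uses $(2M)^3$ nodes, all in $z+M^{-3}\Pi_I$.

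Only the nodes near $\Gamma$ will be computed. The next estimate controls their number.

**Lemma 2 (Covering a graph by planks).** *For a long window of level $T$, the graph $\Gamma$ is covered by at most*
$$C\min\Big(N,\ \frac{n^3}{T^3},\ \frac{(1+V(r))N}{T}\Big)$$
*translates of $\Pi_I$.*

*Proof.* See Appendix B. ∎

### 4.5 The algorithm and its theoretical guarantees

The algorithm has a radix $q\ge2$, which is a power of two. Until Section 5 we take $q=2$.

> **Algorithm 1.** Compute $\hat u$. For each range $R$ and each pixel $x$ in this range, return
> $$\sum_{I\text{ root}}c_I\,\mathrm{Eval}\big(I,(x,r(x))\big).$$
> The procedure $\mathrm{Eval}(I,z)$ is defined as follows.
>
> - If $I$ is short, interpolate from the tables of Section 4.3. Build them at their first use.
> - If $I$ is long, interpolate from the nodes $z'\in\Lambda_I$ around $z$. At the first use of a node, compute and store its value $\sum_{I'}c_{I,I'}\mathrm{Eval}(I',z')$, where $I'$ has level $\min(qT,T_*)$.

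**Theorem 3.** *Let $h$ be a piecewise analytic PSF, $r:\Omega\to[0,n]$ any depth map, and $0<\epsilon\le1/2$.*

*i) Algorithm 1, combined with the reduction of Section 4.1, defines a linear map $\widetilde{\mathbf H}_r$ with $\|\mathbf H_r-\widetilde{\mathbf H}_r\|_{2\to2}\le\epsilon$.*

*ii) Starting from $u$ and $r$, the products $\widetilde{\mathbf H}_ru$ and $\widetilde{\mathbf H}_r^*u$ can be computed in*
$$\widetilde O\Big(N\min\big(1+V(r),\,N^{1/6}\big)\Big)$$
*operations.*

*iii) If $h$ is polygonal, a variant reaches the same accuracy in $\widetilde O(N)$ operations for every $r$.*

*Proof.* See Appendix C. ∎

Three features of this result are worth noting.

- The depth map is neither segmented nor smoothed, and the algorithm does not need to know $V(r)$.
- The cost includes the setup, so the depth may change between iterations of a blind method.
- The dependence on the accuracy is polylogarithmic, although the kernel is discontinuous or singular.

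## 5 Optimality among stable algorithms

### 5.1 Problem formalization

Lower bounds for specific linear maps are usually proved under a restriction, such as bounded coefficients [13], good conditioning [2] or absence of cancellation [15]. We restrict the amplification of rounding errors and the set of intermediate quantities.

We identify vectors of $\mathbb C^\Omega$ with linear forms in $u$. The *inputs* are the pixels $u(x)$ and the Fourier coefficients $\hat u(\xi)$, all available at no cost. A *dictionary* is a finite set $\mathcal D\subset\mathbb C^\Omega$ that contains the inputs.

**Definition 2.** A *$\mathcal D$-program of size $K$* performs at most $K$ steps
$$v_i=\alpha_iv_{i'}+\alpha_i'v_{i''},$$
whose operands are inputs or earlier results. It returns
$$\widetilde{\mathbf H}u=\sum_{l\le K}g_l(u)f_l,$$
where each $g_l$ is an input or a result. Every form $v_i$ and every vector $f_l$ must be a scalar multiple of an element of $\mathcal D$.

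The dictionary is chosen before the depth map. The steps, the scalars and the elements used may depend on the depth map in any way.

This format includes layered convolutions. It also includes $\mathbf\Psi\mathbf S\mathbf\Psi^*$ for any transform $\mathbf\Psi$ fixed in advance, as in [10]: one computes $\mathbf\Psi^*u$ and takes one term $g_lf_l$ for each nonzero entry of $\mathbf S$.

To measure stability, let
$$\|v\|_*=\sup\{|v(u)|:\ \|u\|_2\le1,\ \hat u(\xi)=0\text{ for }|\xi|<1\}.$$
This is the root mean square of $v$ on high-pass white noise. Put $p=1/2$ for a trajectory and $p=3/2$ for an aperture. For the curved PSFs and the radii considered below, the rows of $\mathbf H_r$ have seminorm of order $n^{-p}$ (Lemma 5).

**Definition 3.** Let $\rho_i=|\alpha_i|\|v_{i'}\|_*+|\alpha_i'|\|v_{i''}\|_*$. Let $b_i\in\mathbb C^\Omega$ be the change in the output when $1$ is added to the result of step $i$. The program is *$\kappa$-stable* if
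$$\mathcal E^2:=\sum_i\rho_i^2\|b_i\|_2^2+\sum_l\|g_l\|_*^2\|f_l\|_2^2\le\kappa^2Nn^{-2p}. \tag{7}$$

In words, when the image is high-pass noise, independent relative rounding errors are amplified by a factor $O(\kappa)$ in mean square.

### 5.2 Matching bounds

**Theorem 4.** *Let $h$ be a curved piecewise analytic PSF. There are constants $c,V_0,n_0>0$ and a negative power of two $\theta$ with the following properties. Let $n\ge n_0$ and $V\ge V_0$. Let $\mathcal R_V$ be the set of integer-valued maps $r:\Omega\to[\theta n,2\theta n)$ with $V(r)\le V$.*

*i) For every dictionary $\mathcal D$ there is $r\in\mathcal R_V$ such that every $\kappa$-stable $\mathcal D$-program with $\|\mathbf H_r-\widetilde{\mathbf H}\|_{2\to2}\le cn^{-p}$ has size*
$$K\ \ge\ c\,\frac{N\min(V,N^{1/6})}{\kappa^2\log|\mathcal D|}.$$

*ii) Let $\epsilon$ be a fixed negative power of $N$, and let $q=2^{\lceil\sqrt{\log_2n}\rceil}$. There is a dictionary $\mathcal D$ of size $N^{O(1)}$ such that, for every $r\in\mathcal R_V$, Algorithm 1 gives an $N^{o(1)}$-stable $\mathcal D$-program with error at most $\epsilon$ and size at most $N^{1+o(1)}\min(V,N^{1/6})$.*

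*Proof.* See Appendix D. ∎

In this model, a curved PSF therefore has worst-case cost $N^{1+o(1)}$ exactly when $V=N^{o(1)}$. For unrestricted variation the exponent is $7/6$.

**Remark 2.** The lower bound does not cover unstable algorithms. Nor does it cover factorizations whose intermediate forms depend on many depth values at once. For apertures, condition (7) is demanding, because errors are compared with the small high-frequency part of the output. This is why the Fourier coefficients are supplied exactly.

## 6 Conclusion

### 6.1 Brief summary

On band-limited images, the blur generated by dilating a piecewise analytic PSF can be applied in $N\min(1+V,N^{1/6})$ operations, up to logarithms. Sharp apertures and depth discontinuities are thus compatible with quasi-linear cost. For curved PSFs, the growth with $V$ and its saturation at $N^{7/6}$ cannot be avoided by stable programs over a fixed dictionary of polynomial size.

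### 6.2 Outlook

The parameters were chosen to keep the proofs short. The resulting powers of the logarithm are large, and no numerical experiments are reported. A practical version would need much lower spline and interpolation orders.

On the theoretical side, it remains to treat occlusion and PSFs whose shape changes across the field. It is also open whether an unrestricted algorithm can beat the exponent $7/6$.

## A Proof of Lemma 1

Since $M/T\le1/M$, the functions $\gamma$ and $w$ are holomorphic, with bounded derivatives, on the disc $|t-t_I|\le3M/T$. Taylor's formula bounds the left side of (6) by $3M\beta/T+CM^2/T^2$. This proves (6).

Now let $\xi\in\Xi\setminus\Xi_I$ and $r\ge R/2$. On the same disc,
$$|\xi\cdot\gamma'(t)|\ge\beta-CM/T\ge\beta/2.$$
Hence $g=1/(r\,\xi\cdot\gamma')$ satisfies $|g|\le4/(M^2T)$ there. Put $Df=(gf)'$. Integrating by parts $M$ times gives
$$\Big|\int\chi_Iw\,e^{ir\xi\cdot\gamma}dt\Big|\le\|D^M(\chi_Iw)\|_1 .$$
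There are no boundary terms, because $\chi_I$ is compactly supported and $\chi_I^{(M-1)}$ is Lipschitz.

Write $D^k(\chi_Iw)=\sum_{j\le k}\chi_I^{(j)}a_{k,j}$. The coefficients are holomorphic and satisfy
$$a_{0,0}=w,\qquad a_{k+1,j}=g\,a_{k,j-1}+(g\,a_{k,j})'.$$
Let $S_k=\sum_j(2T)^j\sup|a_{k,j}|$, where the supremum is over the complex points within $(M-k)/T$ of $\operatorname{supp}\chi_I$. Cauchy's estimate on discs of radius $1/T$ gives
$$S_{k+1}\le(2T+T)\,\frac4{M^2T}\,S_k\le\frac12S_k.$$
As $\|\chi_I^{(j)}\|_1\le(2T)^j$, the integral is at most $S_M\le C2^{-M}$. Summing over $\xi$ and using $\frac1n\|\hat u\|_1\le1$ completes the proof. ∎

## B Proof of Lemma 2

The first bound is the number of points of $\Gamma$.

For the second, tile $\mathbb R^3$ by translates of $\Pi_I$. They have volume at least $cT^3$ and diameter at most $CT^2\le Cn$. At most $Cn^3/T^3$ of them meet $[0,n]^3$.

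For the third, put $W=NV(r)$. Partition $\Omega$ into $T\times T$ squares $S$, and let $\mu_S$ be the mean of $r$ on $S$. The discrete Poincaré inequality states that
$$\sum_{x\in S}|r(x)-\mu_S|\le CT\sum_{x\sim x'\text{ in }S}|r(x)-r(x')|.$$
It follows by joining each pair of pixels with a horizontal and a vertical path. Apply it to the squares $S$ and to their $2\times2$ blocks. We obtain
$$\sum_S\sum_{x\in S}|r(x)-\mu_S|\le CTW,\qquad \sum_{S,S'\text{ neighbours}}|\mu_S-\mu_{S'}|\le\frac{CW}T, \tag{8}$$
where diagonal neighbours are included.

*Outliers.* By (8), at most $CW/T$ pixels satisfy $|r(x)-\mu_S|>T^2$. We use one plank for each of them.

*Runs.* After exchanging the axes if necessary, the position vector $\gamma(t_I)$ is a multiple of $(1,s)$ with $|s|\le1$. Index the squares by $\mathbb Z^2$ and group them into the digital lines $i\mapsto(i,j+\lfloor si\rfloor)$. At most $2n/T$ lines meet $\Omega$, and consecutive squares of a line are neighbours.

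Cut each line into runs. A new run starts when the current one has $T$ squares, or when $\mu_S$ differs by more than $T^2$ from its value on the first square of the run. By (8), the second event occurs at most $CW/T^3$ times in all. Since $T^2\le n$, the number of runs is at most
$$\frac{2n}T+\frac N{T^3}+\frac{CW}{T^3}\le C\,\frac{N+W}{T^3}.$$

*Covering a run.* The pixels of a run lie in a rectangle of size $CT^2\times CT$ whose long side is parallel to $(1,s)$. Apart from the outliers, their radii lie in an interval of length $4T^2$. Since $\gamma(t_I)$ is parallel to the long side, the points $y=x+r(x)\gamma(t_I)$ also lie in a rectangle of size $CT^2\times CT$.

In the coordinates $(y,r)$, the plank is the product of a rectangle of size $2\times2T|\gamma'(t_I)|$ and an interval of length $2T^2$. The region containing the points $y$ is covered by $CT$ squares of side $T$. Each square is covered by $CT$ of the thin rectangles, whatever their orientation. Thus $CT^2$ planks suffice for one run.

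Adding the outliers, we have used at most $C(N+W)/T$ planks. ∎

## C Proof of Theorem 3

We keep a general radix $q$, for use in Appendix D. We first locate the nodes that the algorithm visits.

Let $I$ and $I'$ be long windows of levels $T\le T'$, with $\operatorname{supp}\chi_{I'}\subset\operatorname{supp}\chi_I$. Then $|t_I-t_{I'}|\le2M/T$. By Taylor's formula, the edges of $\Pi_I$ satisfy
$$e_2=T(\gamma'(t_{I'}),0)+(O(M),0),$$
$$e_3=T^2(-\gamma(t_{I'}),1)+O(MT)\,(\gamma'(t_{I'}),0)+(O(M^2),0).$$
Every vector $(y,0)$ with $|y|\le1$ belongs to $C\Pi_{I'}$. Hence $\Pi_I\subset CM^2\Pi_{I'}$.

A chain of recursive calls has length at most $L$. Each interpolation at a long window $I$ moves the point by an element of $M^{-3}\Pi_I$. Since $CL/M\le1$, we conclude that
$$\text{every node of }\Lambda_{I'}\text{ on which the answer at }z\text{ depends lies in }z+\Pi_{I'}. \tag{9}$$
The radius moves by at most $LR/M^3$ in total. For $R\ge2$ it therefore stays in $[R/2,4R]$, where Lemma 1 applies. For $R=1$ the first part of that lemma is not needed.

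**Proof of i).** For a short window, compute $m_I(\xi,r)$ by a Gauss rule with $M^4$ nodes on each knot interval. On such an interval $\chi_I$ is a polynomial of degree at most $M$, bounded by one. By (6), the integrand is at most $e^{CM^3}$ on the Bernstein ellipse of parameter $2$. The quadrature error is therefore below $2^{-M}$.

Together with (5) and Lemma 1, this shows that $\mathrm{Eval}(I,z)$ has error at most $CM^32^{-M}$ for short windows.

For a long window, interpolation from exact node values also has error at most $CM^32^{-M}$. By (3) and (5), the errors at the next level $T'$ are multiplied by at most $(2M)^3T'/T$. The product of the ratios $T'/T$ along a chain is at most $2n$. Every stored or returned value thus has error at most
$$Cn(2M)^{3L+4}2^{-M}.$$
Since $M\ge L^2$ and $n\le2^L$, this remains below $2^{-L}$ after summation over the $O(M^2)$ roots. Estimate (4) and Section 4.1 give the claim.

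**Proof of ii).** There are $O(L)$ ranges $R$, so we may fix one of them.

The tables of a short window cost $\widetilde O(N/a)=\widetilde O(N\min(1,T/R))$. The short windows used are roots or have level $T_*\le2\sqrt R$. Their total cost is $\widetilde O(N+NT_*^2/R)=\widetilde O(N)$.

By (9), the nodes stored for a long window lie in $\Gamma+\Pi_I$. A translate of $2\Pi_I$ contains $O(M^{12})$ nodes. Each node is computed once, at cost $\widetilde O(q)$, including look-ups in a balanced search tree. There are at most $T$ windows of level $T$. By Lemma 2, this level costs
$$\widetilde O(q)\,\min\big(NT,\ n^3/T^2,\ (1+V(r))N\big).$$
Moreover,
$$\min(NT,\,n^3/T^2)\le(NT)^{2/3}(n^3/T^2)^{1/3}=N^{7/6}.$$
There are $O(L)$ levels, and the initial calls cost $\widetilde O(N)$. This proves the bound for $\widetilde{\mathbf H}_r$.

The sequence of linear operations depends on $r$ but not on $u$. Recording it and running it backwards with conjugated coefficients computes $\widetilde{\mathbf H}_r^*u$ at the same cost, up to a constant.

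**Proof of iii).** On a segment, $\xi\cdot\gamma'(t)=\xi\cdot\gamma'(t_I)\,(1+O(M/T))$ on the disc used in Appendix A. That argument then works with $\beta=M^2T/R$, and (6) improves to $CM^3/R$. Every root can therefore be treated as in Section 4.3, at cost $\widetilde O(N)$. ∎

## D Proof of Theorem 4

Choose $\theta\le1/2$ with $8\theta\operatorname{diam}(\operatorname{supp}h)\le1$, and let $R=\theta n$. For $z=(x,r)$, let $H_z$ be the form $u\mapsto\int u(x+ry)\,dh(y)$.

We first record a norm estimate. Let $r\in[R/2,4R]$, and let $\omega$ be a weight bounded by $C$. Majorize the indicator of $[-\pi,\pi]^2$ by a smooth bump and apply Poisson summation. Since an arc is bi-Lipschitz, we get
$$\frac1N\sum_{\xi\in\Xi}\Big|\int\omega\, e^{ir\xi\cdot\gamma}dt\Big|^2\le C\iint\frac{|\omega(t)||\omega(t')|}{(1+n|t-t'|)^{3}}\,dt\,dt'\le\frac Cn\int|\omega|. \tag{10}$$

We next build test images that follow a curved part of the PSF. As $h$ is curved, there is a point $y_0=\gamma(t_0)$, interior to one arc and on no other, where both the curvature and the first coordinate are nonzero. Let $\xi_0$ be a normal vector at $y_0$ of length $2$.

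For $\xi$ near $\xi_0$, let $t(\xi)$ be the solution near $t_0$ of $\xi\cdot\gamma'(t)=0$, and put $\phi(\xi)=\xi\cdot\gamma(t(\xi))$. Then $\nabla\phi(\xi)=\gamma(t(\xi))$, and the Hessian of $\phi$ has rank one.

Fix a nonzero smooth function $\zeta\ge0$ supported in a sufficiently small ball around $\xi_0$, on which $|\partial_1\phi|\ge c$. Define $\psi_z$ by
$$\hat\psi_z(\xi)=n^{-1}\zeta(\xi)\,e^{-i\xi\cdot x-ir\phi(\xi)}.$$

Let $\sigma$ be the largest power of two not exceeding $\min(V/4,c_1n^{1/3})$, where $c_1$ is small. By the choice of $V_0$ and $n_0$, we may assume that $\sigma$ exceeds any given constant. Put $P=R/\sigma$ and
$$Z=\big\{\big(x,\ R+\sigma\,(x_1\bmod P)+j\big):\ x\in\Omega,\ j=0,\dots,\sigma-1\big\}.$$
This is a sawtooth with $\sigma$ possible radii above each pixel. Any map whose graph lies in $Z$ has $V(r)\le4\sigma$, and so belongs to $\mathcal R_V$.

**Lemma 5.** *There is a constant $c_0\in\mathbb C\setminus\{0\}$ such that, for $z=(x,r)\in Z$,*
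$$\|\psi_z\|_2\le C,\qquad\|\psi_z\|_\infty\le Cn^{-1/2},\qquad\|H_z\|_*\le Cn^{-p},\qquad H_z(\psi_z)=r^{-p}\big(c_0+O(1/n)\big).$$
*Moreover, for every linear form $v$ and every $Y\subset Z$,*
$$\sum_{z\in Y}|v(\psi_z)|^2\le C\big(1+|Y|P^{-1/2}\big)\|v\|_*^2. \tag{11}$$

*Proof.* For $k=1,2$, let $G_k(x,r)=(2\pi)^{-2}\int\zeta^ke^{i(\xi\cdot x+r\phi)}d\xi$. We use two standard consequences of van der Corput's lemma and integration by parts [17, Ch. VIII]. First,
$$|G_k(x,r)|\le C(1+|x|+|r|)^{-1/2}. \tag{12}$$
Second, $G_k$ decays faster than any power of $|x|+|r|$ in a region where $|x+r\nabla\phi|\ge c(|x|+|r|)$ on $\operatorname{supp}\zeta$.

By Poisson summation,
$$\psi_z(y)=\sum_{m\in\mathbb Z^2}G_1(y-x+nm,-r),\qquad\langle\psi_z,\psi_{z'}\rangle=\sum_{m\in\mathbb Z^2}G_2(x'-x+nm,\,r'-r).$$
Apart from $O(1)$ values of $m$, the terms of each sum add up to $O(1/n)$. The bound on $\|\psi_z\|_\infty$ follows from (12), and that on $\|\psi_z\|_2$ from Parseval's identity. The bound on $\|H_z\|_*$ follows from (10), combined with (2) for an aperture.

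To evaluate $H_z(\psi_z)$, take a smooth cutoff $\eta$ supported near $y_0$ and equal to one near $\nabla\phi(\operatorname{supp}\zeta)$. By the choice of $\theta$, the points of the support of $(1-\eta)h$ fall in the region of rapid decay for every $m$. Their contribution is negligible.

For the remaining part, stationary phase gives
$$\int e^{ir\xi\cdot y}\eta\,dh=r^{-p}e^{ir\phi(\xi)}\big(d(\xi)+O(1/r)\big),$$
after an application of the divergence theorem in the case of an aperture. The function $d$ is smooth and nonzero, with constant argument, on $\operatorname{supp}\zeta$. Summing against $N^{-1}\zeta e^{-ir\phi}$ gives the formula, with $c_0=(2\pi)^{-2}\int\zeta d$.

For (11), we follow the Halász–Montgomery method [12] and bound the row sums of the Gram matrix. Extend $Z$ periodically in $x$, and call $\lfloor x_1/P\rfloor$ the tooth of a point. Let $(x,r)\in\mathbb Z^3$ now denote the difference of two points.

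- If they are on the same tooth, then $|x_1-r/\sigma|<1$. For large $\sigma$, this gives $|x_1+r\partial_1\phi|\ge c|r|-1$, and hence $1+|x+r\nabla\phi|\ge c(|x|+|r|)$. These terms decay rapidly and contribute $O(1)$ to a row sum.
- If they are on different teeth, then $|x_1-r/\sigma|>P-1$. By (12), such a term is $O(P^{-1/2})$.

The Gram matrix of $(\psi_z)_{z\in Y}$ therefore has norm at most $C(1+|Y|P^{-1/2})$. All $\psi_z$ have their spectrum in $|\xi|\ge1$, so (11) follows. ∎

**Proof of i).** The plan is that of Nechiporuk's bound [15]: each output needs many intermediate values, and each value can serve few outputs. Stability replaces the absence of cancellation.

*Step 1: a random depth map.* Above each pixel $x$, choose two points $z_x,z'_x\in Z$ uniformly, all choices being independent. The points $z_x$ define $r$. Put
$$u_x=\psi_{z_x}-\psi_{z'_x},\qquad\lambda=\sigma^{-1/2},\qquad\ell=\log|\mathcal D|.$$
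For a form $v$, write $v(u_x)=v^\sharp(x)+v^\flat(x)$. Here $v^\sharp(x)=v(u_x)$ if $|v(u_x)|>\lambda\|v\|_*$, and $v^\sharp(x)=0$ otherwise. This splitting commutes with multiplication by scalars.

We claim that each of the following events has probability at least $3/4$.

(a) For all $v\in\mathcal D$, the vector $v^\sharp$ has at most $C\ell$ nonzero entries.

(b) For all $v,f\in\mathcal D$, we have $\big|\sum_xv^\flat(x)f(x)\big|\le C\lambda\sqrt\ell\,\|v\|_*\|f\|_2$.

(c) We have $\big|\sum_x(\mathbf H_ru_x)(x)\big|\ge cNn^{-p}$.

For (a), apply (11) to $Y=\{z\in Z:|v(\psi_z)|>\lambda\|v\|_*/2\}$. It gives $|Y|\le C\sigma(1+|Y|P^{-1/2})$. The number $\sigma P^{-1/2}=(\sigma^3/R)^{1/2}$ is small by the choice of $c_1$, so $|Y|\le C\sigma$.

An entry $v^\sharp(x)$ can be nonzero only if $z_x$ or $z_x'$ belongs to $Y$. The number of nonzero entries is thus a sum of independent Bernoulli variables with total mean at most $2|Y|/\sigma\le C$. Chernoff's inequality and a union bound prove (a).

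For (b), exchanging $z_x$ and $z_x'$ changes the sign of $v^\flat(x)$. These variables are therefore independent, symmetric and bounded by $\lambda\|v\|_*$. Hoeffding's inequality and a union bound apply.

For (c), Lemma 5 gives $|\sum_xH_{z_x}(\psi_{z_x})|\ge cNn^{-p}$. Applying (11) to the $\sigma$ points above $x$ gives
$$\mathbb E\,|H_{z_x}(\psi_{z'_x})|\le C\sigma^{-1/2}n^{-p}.$$
Since $\sigma$ is large, Markov's inequality proves (c).

Fix an outcome for which all three events hold, and consider any program as in the statement.

*Step 2: thresholding the computation.* We have $|u_x(y)|\le Cn^{-1/2}$ and $|\hat u_x(\xi)|\le C/n$, while $\lambda\ge n^{-1/6}$. Pixels, and Fourier coefficients with $|\xi|\ge1$, have seminorm at least $c$. The other Fourier coefficients vanish on $u_x$. Hence $v^\sharp=0$ for every input.

For step $i$, define the vector
$$\delta_i=v_i^\sharp-\alpha_iv_{i'}^\sharp-\alpha_i'v_{i''}^\sharp=-\big(v_i^\flat-\alpha_iv_{i'}^\flat-\alpha_i'v_{i''}^\flat\big).$$
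By (a), the first expression has at most $C\ell$ nonzero entries. The second shows that every entry is at most $2\lambda\rho_i$ in modulus. Thus
$$\|\delta_i\|_2\le C\lambda\sqrt\ell\,\rho_i.$$

For fixed $x$, the numbers $v_i^\sharp(x)$ are exactly those produced by running the program on the zero image and adding $\delta_i(x)$ at step $i$. By linearity,
$$\sum_lg_l^\sharp(x)f_l=\sum_i\delta_i(x)\,b_i.$$
Take the coordinate $x$ of this identity and sum over $x$. We find
$$\sum_x(\widetilde{\mathbf H}u_x)(x)=\sum_i\sum_x\delta_i(x)b_i(x)+\sum_l\sum_xg_l^\flat(x)f_l(x). \tag{13}$$

*Step 3: comparison.* By (b), the bound on $\|\delta_i\|_2$ and the Cauchy–Schwarz inequality, the right side of (13) has modulus at most
$$C\lambda\sqrt\ell\,\Big(\sum_i\rho_i\|b_i\|_2+\sum_l\|g_l\|_*\|f_l\|_2\Big)\le C\lambda\sqrt{\ell K}\,\mathcal E.$$
The left side differs from the sum in (c) by at most $CN\|\mathbf H_r-\widetilde{\mathbf H}\|_{2\to2}$. If the constant in the accuracy hypothesis is small enough, (7) yields
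$$cNn^{-p}\le C\sqrt{\ell K/\sigma}\;\kappa\sqrt N\,n^{-p}.$$
Therefore $K\ge cN\sigma/(\kappa^2\ell)$, as claimed. ∎

**Proof of ii).** Write $X\lessapprox Y$ for $X\le N^{o(1)}Y$. The accuracy and the size follow from Appendix C, since $q\lessapprox1$.

Run the algorithm on all integer points of $\Omega\times[R,2R)$. This takes $N^{O(1)}$ steps, and the program for any $r\in\mathcal R_V$ is a subprogram of this run. Its forms, together with the inputs, make up $\mathcal D$. The vectors $f_l$ are the pixel vectors.

To check (7), first consider one arc of a trajectory and fix an output pixel $x$. We show that $\sum_i\rho_i^2|b_i(x)|^2\lessapprox1/n$.

*Size of the stored values.* By (10) and the accuracy proved in Appendix C, a stored value of level $T$ has squared norm at most $C/(nT)$.

The Gauss weights are positive, so the computed multipliers satisfy $|m_I|\le C/T$. A table of level $T$ has $N'\lessapprox NT/n$ entries. Each of them has squared norm at most $CT^{-2}N'/N\lessapprox1/(nT)$.

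*Influence of the stored values.* By (9), the output at $x$ depends on $\lessapprox1$ stored values or table entries per window. Each has influence $\lessapprox1$ on this output.

Indeed, a chain contains $O(\sqrt{\log n})$ interpolations, and the absolute weights of each sum to at most $(2M)^3$. The products of refinement coefficients, summed over all chains from a root to a given window, add up to at most one by (3).

*Interpolation and refinement.* Forming one value from those of the next level takes $\lessapprox1$ steps. At level $T$, their operands have squared norm $\lessapprox1/(nT)$ and their influence is $\lessapprox1$. There are at most $T$ windows of this level, so these steps contribute $\lessapprox1/n$. The final sum over the roots obeys the same bound.

*Tables.* Normalize each radix-two FFT so that its stages are unitary, and multiply its output by $\sqrt{N'/N}$. Its inputs $m_I(\xi,r)\hat u(\xi)$ are orthogonal forms of norm at most $C/T$. All its intermediate forms therefore have norm at most $C/T$.

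The vector of influences on the output at $x$ has the same Euclidean norm at every stage, and this norm is $\lessapprox\sqrt{N'/N}$. One table, including the multiplications by $m_I$, thus contributes $\lessapprox T^{-2}N'/N\lessapprox1/(nT)$. Each level again contributes $\lessapprox1/n$.

There are $O(L)$ levels. Summing over $x$ bounds the first sum in (7) by $N^{1+o(1)}/n$. The second sum is $O(N/n)$ by (10).

For an aperture, apply the same estimates to each component of $U$ in (2), with the factor $-i\xi_j/|\xi|^2$ absorbed into $m_I$. This factor has modulus at most one for $|\xi|\ge1$, so the estimates hold in the seminorm $\|\cdot\|_*$. The mean $\bar u$ has seminorm zero. The final division by $r\ge\theta n$ gives $\mathcal E^2\lessapprox Nn^{-3}$, which is (7) with $\kappa=N^{o(1)}$. ∎
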